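# A Local Growth Function Determines the Sample Complexity of Learning under Error Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary pattern recognition problems in which one risk is minimized while $k$ other error probabilities must stay below prescribed tolerances. For every countable class of finite VC dimension $d$ with at least three members, the number of examples needed for each constraint is determined up to universal constants. The learning rule is arbitrary and may return a randomized classifier; the bounds match for tolerances at most $1/32$ and failure probability at most $\min\{1/8,1/k\}$.

The answer is given by a local growth function, which counts the error patterns with at most $d$ errors on a list of examples. The same function gives the price of keeping the classifier close to a mixture of members of a subclass, for the worst subclass. It also gives the sample complexity for a loss that is infinite on a region, when a small tolerance is allowed there.

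## 1 Introduction

In many pattern recognition problems some errors cannot be traded against others. Muselli and Ruffino [1] model this situation by a loss function that is infinite on a region of high reliability, unless the errors in that region have measure below a tolerance $\tau$. They extend the theory of Vapnik and Chervonenkis [2] to this loss and show that a finite VC dimension makes Empirical Risk Minimization (ERM) consistent. Their empirical risk depends on the unknown measure, and its computable substitute requires an additional hypothesis.

The underlying question is how many examples such a constraint costs when the best possible rule is used. It also arises in Neyman–Pearson classification [3–5] and in reliable learning [6], where the rates have been studied up to logarithmic factors. For a single error probability the VC dimension gives the answer up to constants [7, 8]. The optimal rules, however, leave the class, for instance by taking a majority vote, and such a vote can double a second error probability.

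In this paper we answer the question for each individual class and any number of constraints. Let $G(N)$ be the logarithm of the largest number of error patterns with at most $d$ errors that the class produces on $\lceil N\rceil d$ examples. Consider a constraint with tolerance $\tau$, which the competing members of the class must satisfy at the level $(1-\rho)\tau$. We prove that the number of examples it requires is of order

$$\frac{G\big(\min\{\rho/\eta,\ 1/\tau\}\big)+\ln(1/\delta)}{\tau\rho^2}.$$

Here $\delta$ is the failure probability, and $\eta$ is the minimum of the permitted excess risk and the relative slacks $\rho$ of all the constraints. The constraints therefore interact only through the number $\eta$. Since $G(N)$ can be of order $d$, $d+\ln N$ or $d\ln N$, the VC dimension alone no longer determines the sample complexity.

The restrictions are those listed in the abstract. The bounds concern the worst distributions, the rule knows the levels and tolerances, and no claim is made about computing time.

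## 2 The framework for problems with error constraints

Let $\Gamma$ be a class of measurable decision functions $\varphi:D\to\{-1,+1\}$ with finite VC dimension $d$ and at least three members. We take $\Gamma$ countable, only to make all choices measurable.

A *classifier* is a measurable function $g:D\to[-1,1]$, which predicts $+1$ at $x$ with probability $(1+g(x))/2$. Its loss on an example $z=(x,y)$ is

$$Q(z,g)=|y|\,\frac{1-y\,g(x)}{2},\qquad y\in\{-1,0,+1\}.$$

The label $0$ marks a *blank* example, which is irrelevant to the criterion at hand. Our lower bounds do not use blanks. The *opposite* of $z=(x,y)$ is $\bar z=(x,-y)$.

There are unknown distributions $F_0,\dots,F_k$, $k\ge1$, with risks $R_j(g)=\int Q(z,g)\,dF_j(z)$. We observe independent training sets $S_j$, each made of $l_j$ i.i.d. examples from $F_j$. We are given an accuracy $\varepsilon\in(0,1]$, a number $\delta\in(0,1/2]$, and levels and tolerances $0\le a_j<\tau_j\le1$. Put

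$$\rho_j=1-a_j/\tau_j,\qquad \Gamma_a=\{\varphi\in\Gamma:\ R_j(\varphi)\le a_j,\ j=1,\dots,k\}.$$

**Definition 1.** *A rule* solves *the constrained problem if, whenever $\Gamma_a\ne\emptyset$, its output $g$ satisfies with probability at least $1-\delta$*

$$R_j(g)\le\tau_j\quad(j=1,\dots,k),\qquad R_0(g)\le\inf_{\varphi\in\Gamma_a}R_0(\varphi)+\varepsilon. \tag{1}$$

The choice $\varepsilon=1$ removes the objective. We also want to protect requirements that are built into the class and for which no examples are available.

**Definition 2.** *A classifier $g$ is $\eta$-proper for a class if some convex combination $v$ of its members satisfies $Q(z,g)\le(1+\eta)\,Q(z,v)$ for every $z$.*

For any distribution and any misclassification costs in $[0,\infty]$, a bound on the expected cost of all the members then holds for $g$ up to the factor $1+\eta$.

Throughout, $c$ denotes a positive universal constant that may change from line to line. We use the sharp form of the VC inequality [9]: for a countable family of events with VC dimension at most $d$, with probability at least $1-\delta$, all frequencies in $l$ trials differ from the probabilities by at most

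$$c\sqrt{(d+\ln(1/\delta))/l}. \tag{2}$$

For $k=1$ and $\varepsilon=1$, the optimal sample size is of order $(d+\ln(1/\delta))/(\tau_1\rho_1^2)$ [7, 8]. Rules with output in the class can require an additional logarithmic factor [10, 11]. For ERM this factor has been bounded through the star number [12] and through local entropy [13]. To our knowledge, matching bounds for every class were not available for the constrained problem or for $\eta$-proper rules.

## 3 A local version of the growth function

The *error set* of $\varphi\in\Gamma$ on a list $z_1,\dots,z_w$ is $\{i:Q(z_i,\varphi)=1\}$. Repetitions in the list are allowed. The error sets form a family of VC dimension at most $d$. Let $A(s,w)$ be the largest number of distinct error sets of size at most $s$ on a list of at most $w$ examples.

**Definition 3.** *The* local growth function *of $\Gamma$ is*

$$G(N)=\log_2A\big(d,\lceil N\rceil d\big),\qquad N>0.$$

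Thus $G$ is nondecreasing, $G(N)=d$ for $N\le1$, and $G(N)\le d\log_2(e\lceil N\rceil)$. Counts of this kind are known in computational geometry as shallow-cell complexity [14]. Three examples, with $N\ge1$, show the possible range.

- For $d$ independent thresholds on $d$ disjoint lines, $G(N)\asymp d$. The patterns counted lie within distance $2d$ of one another, so they are described by vectors in $\mathbb Z^d$ of $\ell_1$ norm at most $2d$.
- Consider the functions on $\mathbb N$ that are arbitrary on $d-1$ fixed points and equal $+1$ at exactly one other point. Here $A(d,w)$ lies between $w$ and $2^{d-1}(w+1)$, so $G(N)\asymp d+\ln N$.
- For unions of $m$ intervals with rational endpoints, $d=2m$ and $A(d,w)\ge\binom wm$. Hence $G(N)\asymp d\ln(2N)$.

The first and third classes have ordinary growth functions of the same order. The second and third both have infinite star number.

The next three lemmas show that $G$ controls the one-sided fluctuations of the class.

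**Lemma 1.** *For real $K\ge1$ and integer $r\ge1$,*

$$G(KN)\le G(N)+d\log_2(2eK),\qquad A(rd,w)\le r^{rd}A(d,w)^r. \tag{3}$$

*Proof.* Let $w=\lceil N\rceil d$. A list relevant to $G(KN)$ has length $w'\le2Kw$, and we may assume $w'>w$. A uniformly random sublist of length $w$ contains a given set of size $s\le d$ with probability $\binom ws/\binom{w'}s\ge(2eK)^{-d}$. Some sublist therefore contains this fraction of the error sets of size at most $d$, and on it they remain distinct. This gives the first inequality.

For the second, color the list at random with $r$ colors. A set of size at most $rd$ has at most $d$ elements of each color with probability at least $r^{-rd}$. For a fixed coloring, at most $A(d,w)^r$ error sets have this property. □

The distance between two sets is the size of their symmetric difference. The following is a form of the shallow packing lemma [15, 16], for which we give a direct proof.

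**Lemma 2.** *Let $\mathcal P$ be a family of error sets on $w$ examples, with pairwise distances greater than $m/2>0$. Suppose they all lie within distance $m$ of a set $E_0$, which is empty or is an error set. Then $\ln|\mathcal P|\le c\,G(w/m)$.*

*Proof.* After replacing the examples in $E_0$ by their opposites, we may take $E_0=\emptyset$. We may also assume $m<2w$, since otherwise $|\mathcal P|\le1$.

Draw $Kd\lceil w/m\rceil$ indices independently and uniformly, where $K$ is a large universal integer. Call $E\in\mathcal P$ *good* if at most $12Kd$ draws fall in $E$ and the draws meet every set $E\setminus E'$, $E'\in\mathcal P$, of size greater than $m/4$.

The expected number of draws in $E$ is at most $3Kd$, so the first condition fails with probability at most $1/4$. The second condition is void if $|E|\le m/4$. Otherwise at least $Kd/8$ draws fall in $E$ with probability at least $7/8$. Given their number, these draws are i.i.d. uniform on $E$. By (2) they meet all the sets in question, whose relative size exceeds $1/4$, with probability at least $7/8$.

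Hence some outcome makes at least half of $\mathcal P$ good. Two distinct good sets differ on the drawn list, because one of their two differences has size greater than $m/4$. Therefore $|\mathcal P|\le2A(12Kd,Kd\lceil w/m\rceil)$, and Lemma 1 completes the proof. □

**Lemma 3.** *Let $\sigma_1,\dots,\sigma_w$ be independent uniform signs and $0<\lambda\le1$. For any list of $w\ge1$ examples,*

$$\mathbf E\max_E\sum_{i\in E}(\sigma_i-\lambda)\le\frac c\lambda\,G\!\left(\frac{\lambda^2w}{d}\right),$$

*where $E$ ranges over the error sets and the empty set.*

*Proof.* Put $G_0=G(\lambda^2w/d)\ge d$. For $m\ge d/\lambda^2$, let $Z_m$ be the maximum of $\sum_{i\in E}\sigma_i$ over these sets with $|E|\le m$. By (3), $G(2^rw/m)\le(r+4)G_0$ for $r\ge0$.

We build nested partitions. The only cell of level $0$ consists of the error sets of size at most $m$, and has center $\emptyset$. A cell of level $r$ lies within distance $m2^{-r}$ of its center. Choose in it a maximal subfamily with pairwise distances greater than $m2^{-r-1}$. These sets are the new centers, and each member of the cell is assigned to a nearest one. Once $m2^{-r}<1$, every set equals its center.

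By Lemma 2 there are at most $\exp(c(r+4)^2G_0)$ centers of level $r+1$. The increment from a center of level $r$ to one of its children is a sum of at most $m2^{-r}$ independent signs. The maximum modulus of $J$ such sums has $L^4$ norm at most $c\sqrt{m2^{-r}\ln(2J)}$. Summing over $r$ gives $\|Z_m\|_4\le c\sqrt{mG_0}$.

Now let $m_r=2^rG_0/\lambda^2$. Grouping the sets by size,

$$\max_E\sum_{i\in E}(\sigma_i-\lambda)\le Z_{m_0}+\sum_{r\ge1}(Z_{m_r}-\lambda m_{r-1})_+\le Z_{m_0}+\sum_{r\ge1}\frac{Z_{m_r}^4}{(\lambda m_{r-1})^3}.$$

The expectation of the right hand side is at most $(cG_0/\lambda)\big(1+\sum_{r\ge1}2^{-r}\big)$. □

## 4 A learning rule based on constrained minimization

The rule solves the constrained ERM problem on random subsamples, keeps the better half of the solutions, and slightly amplifies their average.

Fix $0\le\eta\le\min\{\varepsilon,\rho_1,\dots,\rho_k\}$ and put $n_j=\lfloor l_j/2\rfloor$. For every integer vector $t=(t_1,\dots,t_k)$ with $n_j\le t_j<2n_j$, consider the following random *draw*.

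1. For each $j\ge1$, retain each of the first $t_j$ examples of $S_j$ independently with probability $1/2$.
2. Call $\varphi\in\Gamma$ *admissible* if, for every $j\ge1$, it makes at most $t_j(a_j+\tau_j)/4$ errors on the examples retained from $S_j$.
3. Select the admissible function with the fewest errors on $S_0$, breaking ties by a fixed enumeration of $\Gamma$. The *score* $W$ is this number of errors plus an independent variable $\xi$, uniform on $(0,1)$. If no function is admissible, the draw abstains and $W=l_0+1+\xi$.

Given the training sets, let $\pi_t$ be the law of the draw conditioned on $W$ lying in the lower half of its distribution. If some $\pi_t$ abstains with positive probability, return an arbitrary fixed member of $\Gamma$. Otherwise let $v$ be the average over $t$ of the mean of the selected function under $\pi_t$, and return

$$g=\max\big\{-1,\ \min\{1,\ (1+\theta)v\}\big\},\qquad\theta=\eta/32.$$

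On a nonblank example, $Q(z,g)$ is the truncation to $[0,1]$ of $(1+\theta)Q(z,v)-\theta/2$. Thus, for every $z$,

$$Q(z,g)\le(1+\theta)\big(Q(z,v)-\theta/4\big)_+. \tag{4}$$

In particular, the output is always $\eta$-proper.

Subsample votes were shown to be optimal in the noiseless case by Larsen [17], and were analyzed by leaving one example out by Montasser [18]. The comparison of two random halves on a fixed subset of the indices, used in the next lemma, is due to Mathiasen, Qian and Zhivotovskiy [8]. Hanneke and Shaeiri [19] prove a leave-one-out bound for a truncated loss of such votes. What we add is the selection of the better half and the dependence on two separate parameters through $G$.

**Lemma 4.** *Fix a list of $w$ examples. Let $I$ be a uniformly random subset of $\{1,\dots,w\}$. On the same probability space, let $W$ be an atomless real variable, and let $E$ be a random set which is an error set or is empty, with $|E\cap I|\le b$ always. Choose $w_i$ with $\mathbf P\{W\le w_i\mid i\notin I\}=1/2$, and put*

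$$q_i=\mathbf P\{i\in E\mid W\le w_i,\ i\notin I\}.$$

*Then, for $0<\lambda<1$ and $\gamma>0$,*

$$\sum_{i=1}^w(q_i-\gamma)_+\le2(1+\lambda)^2b+\frac c\lambda\,G(\lambda/\gamma). \tag{5}$$

*Proof.* Let $\sigma_i=+1$ if $i\notin I$, and $\sigma_i=-1$ otherwise. Choose an event $B=\{W\le w_0\}$ of probability $(1+\lambda)/2$, and put $s_i=\mathbf E[\sigma_i1_B]$. Then $\mathbf P\{B\mid i\notin I\}=(1+\lambda)/2+s_i$. Bessel's inequality gives $\sum_is_i^2\le1/4$.

The events $B$ and $\{W\le w_i\}$ are nested, so

$$\mathbf P\{w_0<W\le w_i\mid i\notin I\}\le(|s_i|-\lambda/2)_+\le\frac{s_i^2}{2\lambda}.$$

It follows that $q_i\le q_i'+s_i^2/\lambda$, where $q_i'=4\,\mathbf P(\{i\in E\setminus I\}\cap B)$. For the nonrandom set $T=\{i:q_i'>\gamma\}$ we obtain

$$\sum_i(q_i-\gamma)_+\le\frac1{4\lambda}+4\,\mathbf E\big[1_B\,|(E\cap T)\setminus I|\big]-\gamma|T|. \tag{6}$$

If $T$ is empty we are done. Otherwise let $Y\ge0$ be the maximum in Lemma 3 for the sublist $T$, with $\lambda/3$ in place of $\lambda$. Then

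$$(1-\lambda/3)\,|(E\cap T)\setminus I|-(1+\lambda/3)\,|E\cap T\cap I|\le Y,$$

so $|(E\cap T)\setminus I|\le(1+\lambda)b+3Y/2$. The middle term of (6) is therefore at most

$$2(1+\lambda)^2b+\frac c\lambda\,G(\lambda^2|T|/d).$$

Put $x=\lambda\gamma|T|/d$. By (3), $G(\lambda^2|T|/d)\le G(\lambda/\gamma)+d\log_2(2e(1+x))$, whereas $\gamma|T|=xd/\lambda$. Since $c\log_2(2e(1+x))-x$ is bounded above and $G\ge d$, (5) follows. □

The passage to high probability uses the two martingales of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [20]; see also [8].

**Lemma 5.** *For $n\le t<2n$, let $L_t(z;z_1,\dots,z_t)\in[0,1]$ be symmetric in $z_1,\dots,z_t$. Suppose that on every list of $t+1$ examples the average over $i$ of $L_t(z_i;\text{the others})$ is at most $\kappa$. If $z_1,z_2,\dots$ are i.i.d. from $F$ and $0<\lambda\le1$, then with probability at least $1-2\delta$*

$$\frac1n\sum_{t=n}^{2n-1}\int L_t(z;z_1,\dots,z_t)\,dF(z)\le e^\lambda\kappa+\frac{4\ln(1/\delta)}{\lambda n}.$$

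*Proof.* Let $X_t=L_t(z_{t+1};z_1,\dots,z_t)$, and let $\mu_t$ be its conditional mean given $z_1,\dots,z_t$.

Given the multiset $\{z_1,\dots,z_{t+1}\}$ and all later examples, the variables $X_{t+1},X_{t+2},\dots$ are determined, while $X_t$ has mean at most $\kappa$. Successive conditioning gives $\mathbf E\exp(\lambda\sum X_t)\le\exp((e^\lambda-1)\kappa n)$. Conditioning instead on the past gives $\mathbf E\exp\big((1-e^{-\lambda})\sum\mu_t-\lambda\sum X_t\big)\le1$.

By two applications of Markov's inequality, with probability at least $1-2\delta$,

$$(1-e^{-\lambda})\sum\mu_t\le(e^\lambda-1)\kappa n+2\ln(1/\delta).$$

Divide by $n(1-e^{-\lambda})$ and use $1-e^{-\lambda}\ge\lambda/2$. □

These lemmas yield the upper bound. We read $\rho_j/0$ as $\infty$.

**Theorem 1.** *Let $0\le\eta\le\min\{\varepsilon,\rho_1,\dots,\rho_k\}$ and $N_j=\min\{\rho_j/\eta,1/\tau_j\}$. There is a universal constant $c_1$ such that, if*

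$$l_0\ge c_1\frac{d+\ln(1/\delta)}{\varepsilon^2},\qquad l_j\ge c_1\frac{G(N_j)+\ln(k/\delta)}{\tau_j\rho_j^2}\quad(j=1,\dots,k), \tag{7}$$

*then the rule above solves the constrained problem, with strict inequalities $R_j(g)<\tau_j$, and its output is $\eta$-proper. The same sizes suffice when $\Gamma$ is replaced by any nonempty subclass.*

*Proof.* We first treat the objective. Choose $\varphi^*\in\Gamma_a$ with $R_0(\varphi^*)\le\inf_{\Gamma_a}R_0+\varepsilon/4$.

Apply the maximal form of Bernstein's inequality to $S_j$. Except with probability $\exp(-n_j\tau_j\rho_j^2/c)\le\delta/(4k)$, for every $t_j\le2n_j$ the function $\varphi^*$ makes at most $a_jt_j+n_j\tau_j\rho_j/4$ errors on the first $t_j$ examples.

Assume this holds for all $j$. The number of errors of $\varphi^*$ retained in Step 1 is then binomial, with at most $2n_j\tau_j$ trials. Its mean lies at least $n_j\tau_j\rho_j/8$ below the limit in Step 2. By Hoeffding's inequality, the limit is exceeded with probability at most $\exp(-n_j\tau_j\rho_j^2/64)\le1/(2k)$.

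Thus, for every $t$, the function $\varphi^*$ is admissible with probability at least $1/2$. Consequently no $\pi_t$ abstains, and every function in its support makes no more errors on $S_0$ than $\varphi^*$.

By (2), all empirical risks on $S_0$ are accurate to within $\varepsilon/8$, except with probability $\delta/4$. Hence $R_0(v)\le\inf_{\Gamma_a}R_0+\varepsilon/2$. By (4), $R_0(g)\le R_0(v)+\theta$, which proves the last inequality in (1).

Now fix $j\ge1$, condition on the other training sets, and drop the index $j$ from $n,a,\tau,\rho,N$. Put

$$\lambda=\rho/32,\qquad\gamma=\max\{\theta/4,\lambda\tau\},$$

so that $\theta\le\lambda$ and $\lambda/\gamma\le4N$. Let $q_t(z)$ be the probability under $\pi_t$ that the draw does not abstain and errs on $z$. This function is defined for all training sets, and is symmetric in the first $t_j$ examples of $S_j$.

Fix $t$ and any list of $t_j+1$ examples. Perform the draw with a uniformly random subset $I$ of this list as the $j$th subsample, keeping the limit $b=t_j(a+\tau)/4$. Let $E$ be the error set of the selected function on the list, or $E=\emptyset$ in case of abstention. Given $i\notin I$, this is exactly the draw based on the other $t_j$ examples. So the number $q_i$ in Lemma 4 equals $q_t(z_i)$ computed without $z_i$.

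Let $L_{t_j}$ be the average of $(q_t-\gamma)_+$ over the other coordinates of $t$. By (5) and (3), these functions satisfy the hypothesis of Lemma 5 with

$$\kappa=(1+\lambda)^2\tau(1-\rho/2)+\frac{c\,G(N)}{\lambda n}.$$

Apply that lemma with $\delta/(4k)$ in place of $\delta$. When no $\pi_t$ abstains, $Q(z,v)$ is the average of $q_t(z)$ over $t$. Using (4), convexity, and $(q-\theta/4)_+\le(q-\gamma)_++\lambda\tau$, we get

$$R_j(g)\le e^{4\lambda}\tau(1-\rho/2)+2\lambda\tau+c\,\frac{G(N)+\ln(k/\delta)}{\lambda n}.$$

The first two terms add up to at most $\tau-3\tau\rho/16$. By (7), the last is at most $\tau\rho/8$ for large $c_1$. The exceptional probabilities sum to at most $\delta$.

Finally, the error sets of a subclass are error sets of $\Gamma$, so the argument applies to a subclass unchanged. □

## 5 A matching lower bound for every class

The function $G$ merely counts error sets, and these may be very close to one another. We show that a suitable weighting of the examples always makes a large subfamily hard to guess.

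**Definition 4.** *A* code *with alphabet size $N\ge2$ and length $s$ consists of:*

- *nonblank examples $z_0$ and $z_{i,m}$, for $1\le i\le s$ and $1\le m\le N$;*
- *weights $p_i\ge0$ with sum $1$;*
- *a distribution on a set of words $u\in\{1,\dots,N\}^s$;*
- *for each word $u$, a function $\varphi_u\in\Gamma$ that is correct on $z_0$ and errs on $z_{i,m}$ exactly when $m=u_i$.*

For a classifier $g$ define

$$M(g)=\sum_ip_i\sum_mQ(z_{i,m},g),\qquad O_u(g)=\sum_ip_i\,Q(z_{i,u_i},g).$$

We say that $g$ *locates* $u$ if $M(g)\le9/8$ and $O_u(g)\ge3/4$. The code has *strength* $\beta$ if every fixed $g$ locates a random word with probability at most $e^{-\beta}$.

A *full binary code* has $N=2$, equal weights, and the uniform distribution on all $2^s$ words. It has strength $s/15$ by Hoeffding's inequality, because $O_u(g)$ has mean $M(g)/2$.

**Lemma 6.** *Let $N\ge2$ be an integer with $G(N)\ge100d$. Then there is a code with alphabet size $N$ and strength $G(N)/16$, in which no two examples are opposite.*

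*Proof.* Write $G=G(N)$. Take a list of at most $Nd$ nonblank examples and $2^G$ functions with distinct error sets of size at most $d$. We first discard some of the functions.

At most $d$ inputs occur in the list with both labels, since each of them forces an error. Keep a fraction at least $2^{-d}$ of the functions that agree on these inputs, and relabel the corresponding examples with the common values. The error sets stay distinct, and no opposite pair remains.

The list has length at least $G\ge2d$, so it contains an example $z_0$ on which at least half of the remaining functions are correct. Keep these functions, and pad the list to length $Nd$ with copies of $z_0$.

Partition the list uniformly at random into $d$ blocks of size $N$. A set of size at most $d$ meets every block at most once with probability at least $d!/d^d\ge e^{-d}$. Fix a partition for which this fraction of the error sets do so. Among them keep those occupying the most frequent collection of blocks, and delete the other blocks. The error sets now form a set of words $\mathcal U\subset\{1,\dots,N\}^s$ with

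$$s\le d,\qquad|\mathcal U|\ge2^G(8e)^{-d}.$$

Call a vector $b=(b_1,\dots,b_s)$ of positive integers *feasible* if $\mathcal U$ has a nonempty subset in whose prefix tree every node of depth $i-1$ has exactly $b_i$ children. There are exactly $|\mathcal U|$ feasible vectors, by an induction on $s$ similar to that for order shattering [21]. Indeed, for fixed $b'$, the number of $b_1$ for which $(b_1,b')$ is feasible equals the number of first letters whose set of continuations has $b'$ as a feasible vector. Summing over $b'$ gives the induction step.

Choose a feasible vector that maximizes $B=\sum_i\ln b_i$. Since $\sum_{n\ge1}n^{-2}<2$,

$$|\mathcal U|\le\sum_{b'\in\{1,2,\dots\}^s}\frac{e^{2B}}{\prod_i(b_i')^2}\le2^de^{2B}.$$

Hence $B\ge(G\ln2-d\ln(16e))/2\ge G/4\ge25d$.

Let $u$ be a uniformly random word of the corresponding subset. Given $u_1,\dots,u_{i-1}$, the letter $u_i$ is uniform on $b_i$ values. We take the weights

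$$p_i=\frac{\ln b_i}{B}.$$

Fix $g$ with $M(g)\le9/8$, and put $f_i=\sum_mQ(z_{i,m},g)$. Then $\sum_{i:\,b_i\ge2}f_i\le9B/(8\ln2)\le2B$. Since $b^q\le1+bq$ for $0\le q\le1$, the conditional mean of $b_i^{Q(z_{i,u_i},g)}$ given the previous letters is at most $1+f_i$. Using $1+f\le8e^{f/8}$, we find

$$\mathbf E\,e^{B\,O_u(g)}\le\prod_{i:\,b_i\ge2}(1+f_i)\le8^de^{B/4}.$$

By Markov's inequality, $\mathbf P\{O_u(g)\ge3/4\}\le8^de^{-B/2}\le e^{-B/4}\le e^{-G/16}$. □

Given a code, $0<\rho\le1$ and $0<\tau\le1/(16N)$, define distributions $P_u$ by

$$P_u(z_{i,m})=\begin{cases}p_i\tau(1-\rho)&\text{if }m=u_i,\\ p_i\tau(1+7\rho)&\text{if }m\ne u_i,\end{cases} \tag{8}$$

with the remaining mass on $z_0$. The masses of coinciding examples are added. The risk of $\varphi_u$ under $P_u$ is $\tau(1-\rho)$.

**Lemma 7.** *Let $\delta\le1/8$. Suppose that, for every word $u$, a rule receiving $l$ examples from $P_u$ returns with probability at least $1-\delta$ a classifier $g$ such that*

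$$\int Q(z,g)\,dP_u(z)\le\tau,\qquad M(g)\ge1-\rho/8. \tag{9}$$

*If the code has strength $\beta\ge2$, then $l\ge\beta/(136\tau\rho^2)$. If it is a full binary code of length one, then $l\ge\ln(1/\delta)/(192\tau\rho^2)$.*

*Proof.* The first inequality in (9) gives $(1+7\rho)M(g)-8\rho\,O_u(g)\le1$. Since $O_u(g)\le1$, we get $M(g)\le9/8$. With the second inequality we get $8\rho\,O_u(g)\ge6\rho$. Thus $g$ locates $u$.

We may reveal to the rule the index of each example drawn. Let $P_*$ give mass $p_i\tau(1+7\rho)$ to every $z_{i,m}$, and the rest, which is at least $1/2$, to $z_0$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence,

$$\mathrm{KL}(P_u\|P_*)\le64\tau\rho^2+128\tau^2\rho^2\le68\tau\rho^2.$$

If the examples come from $P_*$, the output is independent of the random word, and locates it with probability at most $e^{-\beta}$. The data processing inequality yields $(1-\delta)\beta-\ln2\le68\,l\tau\rho^2$. This proves the first claim.

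In the second case, no classifier locates both words. The two distributions have Hellinger affinity

$$1-\tau\big(\sqrt{1+7\rho}-\sqrt{1-\rho}\big)^2\ge1-16\tau\rho^2\ge e^{-32\tau\rho^2}.$$

Le Cam's inequality gives $2\delta\ge\frac12e^{-64\,l\tau\rho^2}$. Finally, $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$. □

It remains to force the second inequality in (9). Let $\nu$ give mass $p_i/N$ to the opposite of each $z_{i,m}$. This distribution does not depend on $u$, and

$$R_\nu(g):=\int Q(z,g)\,d\nu(z)=1-\frac{M(g)}N,\qquad R_\nu(\varphi_u)=1-\frac1N. \tag{10}$$

**Theorem 2.** *Let $\delta\le1/8$ and $\tau_j\le1/32$ for all $j$. Put $\eta=\min\{\varepsilon,\rho_1,\dots,\rho_k\}$ and $N_j=\min\{\rho_j/\eta,1/\tau_j\}$. There is a universal constant $c_2>0$ such that every rule solving the constrained problem has*

$$l_j\ge c_2\,\frac{G(N_j)+\ln(1/\delta)}{\tau_j\rho_j^2}\qquad(j=1,\dots,k). \tag{11}$$

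*The bound on $l_j$ holds even if all the other distributions are known. If $\varepsilon\le1/32$, then also $l_0\ge c_2(d+\ln(1/\delta))/\varepsilon^2$.*

*Proof.* Fix $j$ and take $F_j=P_u$, with $\tau=\tau_j$ and $\rho=\rho_j$. Every distribution not specified below is the point mass at $z_0$.

We begin with the classical bound [22]. Use full binary codes with $z_{i,1}=(x_i,+1)$ and $z_{i,2}=(x_i,-1)$, for which $M(g)=1$ identically. A shattered set gives such a code of length $d-1$ when $d\ge2$. One of length one always exists, since among three distinct functions there are two that agree at one input and differ at another. Lemma 7 gives

$$l_j\ge\frac{d+\ln(1/\delta)}{c\,\tau\rho^2}, \tag{12}$$

its second claim being sufficient when $d\le30$. The same argument with $F_0=P_u$, $\tau=1/32$ and $\rho=32\varepsilon$ proves the bound on $l_0$.

Let $N=\lfloor N_j/16\rfloor$. If $N_j<32$, or if $G(N)<100d$, then $G(N_j)\le108d$ by (3), and (12) proves (11). Otherwise take the code of Lemma 6. We have $N\tau\le1/16$ and $N\eta\le\rho/16$. In particular $\eta<\rho_j$, so one of two cases occurs.

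If $\eta=\varepsilon$, take $F_0=\nu$. Since $\varphi_u\in\Gamma_a$, (1) and (10) imply $M(g)\ge1-N\eta$.

If $\eta=\rho_h$ with $h\ne j$, let $F_h$ be the mixture of $\nu$, with weight $a_hN/(N-1)\le1$, and the point mass at $z_0$. Then $R_h(\varphi_u)=a_h>0$, so $\varphi_u\in\Gamma_a$. The inequality $R_h(g)\le\tau_h$ implies

$$\frac{N-M(g)}{N-1}\le\frac1{1-\eta},\qquad\text{hence}\qquad1-M(g)\le\frac{(N-1)\eta}{1-\eta}\le N\eta.$$

In both cases (9) holds, and the other training sets carry no information about $u$. Lemma 7 gives $l_j\ge G(N)/(c\tau\rho^2)$. Since $G(N_j)\le G(N)+8d$, this and (12) prove (11). □

For $\delta\le\min\{1/8,1/k\}$, the bounds on $l_j$ in (7) and (11) differ by a universal factor. The same proof identifies the price of staying close to a class when there is only one criterion.

**Theorem 3.** *Let $k=1$, $\varepsilon=1$, $\tau=\tau_1\le1/32$, $\rho=\rho_1$, $\delta\le1/8$ and $0\le\eta\le1$. Consider the least size $l_1$ with which every nonempty subclass $\Gamma'\subset\Gamma$ admits a rule that solves the problem for $\Gamma'$ with outputs $\eta$-proper for $\Gamma'$. Up to universal constants, this size is*

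$$\frac{G\big(\min\{\rho/\eta,1/\tau\}\big)+\ln(1/\delta)}{\tau\rho^2}.$$

*Proof.* For the upper bound, apply Theorem 1 with $\min\{\eta,\rho\}$ and a blank set $S_0$. Recall that $G$ is constant on $(0,1]$.

For the lower bound, repeat the proof of Theorem 2, taking for $\Gamma'$ the functions $\varphi_u$ of the code in use. By (10), a classifier that is $\eta$-proper for $\Gamma'$ satisfies $1-M(g)/N\le(1+\eta)(1-1/N)$. So again $M(g)\ge1-N\eta$. □

## 6 The case of an infinite loss with tolerance

We return to the setting of [1], where a single training set is drawn from a distribution $F$ with binary labels. A known measurable region $C\subset D\times\{-1,+1\}$, containing no opposite pair, carries the infinite loss. Put

$$R(g)=\int Q(z,g)\,dF(z),\qquad V(g)=\int_CQ(z,g)\,dF(z).$$

When the outputs in the region are certain, $V(\varphi)$ is the quantity $\mu(T_\alpha)$ of [1]. We allow every distribution $F$. The lower bound below uses distributions under which the opposite outputs do occur.

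Given $0\le a\le\tau$ with $\tau>0$, we ask that with probability at least $1-\delta$

$$V(g)<\tau,\qquad R(g)\le\inf\{R(\varphi):\varphi\in\Gamma,\ V(\varphi)\le a\}+\varepsilon, \tag{13}$$

whenever the set on the right is nonempty. For $a=0$ the competitors are the functions of finite risk under the infinite loss. For $a=\tau$ they include all the functions accepted by the relaxed loss $Q_\tau$ of [1].

**Corollary 1.** *Let $d\ge3$, $\tau\le1/96$, $\varepsilon\le1/48$, $\delta\le1/8$ and $\rho=\max\{\varepsilon,1-a/\tau\}$. The least sample size that permits (13) for every such $C$ and every $F$ is, up to universal constants,*

$$\frac{d+\ln(1/\delta)}{\varepsilon^2}+\frac{G\big(\min\{\rho/\varepsilon,1/\tau\}\big)+\ln(1/\delta)}{\tau\rho^2}. \tag{14}$$

*Proof.* Split the sample into $S_0$ and $S_1$, and make blank the examples of $S_1$ outside $C$. Then $R_0=R$ and $R_1=V$. If $1-a/\tau\ge\varepsilon$, the upper bound is Theorem 1 with $\eta=\varepsilon$.

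Otherwise apply Theorem 1 with level $\tau$, tolerance $\tau/(1-\varepsilon/4)$, accuracy $\varepsilon/2$ and $\eta=\varepsilon/4$. Here $N_1=1$. We remove the slack by mixing with a safe classifier, a familiar device (cf. [23]). Let $g_0$ be correct on all of $C$, and return $(1-\varepsilon/2)g+(\varepsilon/2)g_0$. This brings $V$ below $\tau$ and increases $R$ by at most $\varepsilon/2$.

For the lower bound, the choice $C=\emptyset$ gives the first term of (14), as in Theorem 2. For the second, take a code without opposite pairs, and let $C$ be the set of its examples. Define $P_u$ by (8) with $3\tau$ and $r=\min\{1,48\rho\}$ in place of $\tau$ and $\rho$. Let $\bar P_u$ be its image under $z\mapsto\bar z$, and put

$$F=\tfrac13\,(P_u+\bar P_u+\nu).$$

A sample from $F$ can be simulated from one of $P_u$ of the same size. The quantity $V$ is one third of the risk under $P_u$, and $R=(1+R_\nu)/3$. Moreover $V(\varphi_u)=\tau(1-r)\le a$. By (10), condition (13) thus implies $M(g)\ge1-3N\varepsilon$. So Lemma 7 applies whenever

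$$N\le\min\left\{\frac r{24\varepsilon},\ \frac1{48\tau}\right\}.$$

This allows $N=2$. Full binary codes of lengths $1$ and $\lfloor(d-1)/2\rfloor$, built on distinct shattered inputs labeled $+1$, give the bound $(d+\ln(1/\delta))/(c\tau\rho^2)$.

It also allows $N=\lfloor N^*/48\rfloor$, where $N^*=\min\{\rho/\varepsilon,1/\tau\}$. If $N\ge2$ and $G(N)\ge100d$, the code of Lemma 6 and (3) give the bound $G(N^*)/(c\tau\rho^2)$. If not, $G(N^*)\le cd$ by (3), and the previous bound suffices. □

For $a=\tau$, formula (14) is of order $(d+\ln(1/\delta))/(\tau\varepsilon^2)$. This size is attained from the training set alone, without the additional hypothesis (19) of [1].

For $a=0$ and $\tau\le\varepsilon$, the second term of (14) is $(G(1/\varepsilon)+\ln(1/\delta))/\tau$. The cost of reliability is then governed by the local growth function at the accuracy requested for the ordinary risk.
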